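# A Two-Inequality Proof of the Lagrangian Bound for the Retail Planning Problem

Claude

*Autonomous unpublished manuscript*

We revisit the closed-form Lagrangian lower bound of Georgiadis and Rajaram (2013) for the retail planning problem. We assume nonnegative costs, positive capacity usage, minimum throughputs that do not exceed capacities, and nonnegative demands with densities and finite means. We prove the bound for all real multipliers using one inequality for each supplier and one for each stocking decision. The proof needs no differentiation, convexity argument, or extreme-point analysis. It also shows that the closed form equals the Lagrangian value exactly when no multiplier is below the negative of its overstock cost. Because the inequalities do not use integrality, we find under the same assumptions that the best Lagrangian bound equals the convex programming bound. This corrects a claim of the original study.

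*Key words:* retailing; facility location; newsvendor; Lagrangian relaxation; integrality property

## 1. Introduction

A retailer that sells its own brands must commit to suppliers, shipments, and store inventories before it observes demand. Georgiadis and Rajaram (2013), henceforth GR, model these decisions jointly as the retail planning problem (RPP). Since the problem is NP-hard, they solve it heuristically and judge the solutions against a lower bound. Their main theoretical result, Proposition 1, gives that bound in closed form for any matrix of Lagrangian multipliers.

GR derive the formula by solving two families of subproblems. For each supplier, they condition on the selection variable, invoke integer linearization, and appeal to the all-or-nothing structure of optimal shipments. For each inventory level, they use convexity, solve a first-order condition over three ranges of the multiplier, and convert an integral of the distribution function into a partial expectation. Several of these steps are left to the reader. We know of no other proof of the proposition.

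We replace both derivations with direct inequalities. First, each setup variable is at least the fraction of capacity that uses it. Substituting these fractions into a supplier's cost gives the supplier term of the formula. Second, the realized inventory cost is the larger of two linear terms. Selecting one of them according to whether demand exceeds a threshold gives the inventory term. In both cases, the point of equality can be read from the inequality.

Under the conditions in the abstract, stated fully in Assumption 1, this argument has two further consequences. First, it establishes the bound for large negative multipliers. There the Lagrangian is unbounded below, so the original derivation does not apply. Second, it shows that the Lagrangian problem has the integrality property, contrary to Lemma 1 of GR, and that its best bound does not improve on the convex programming relaxation.

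Both devices are classical. Spreading a fixed charge over capacity goes back to Balinski (1961) in transportation and Efroymson and Ray (1966) in plant location. The integrality property and its consequence for linear relaxations are due to Geoffrion (1974), and Cornuejols et al. (1991) compare relaxations of capacitated plant location.

The threshold selection is the Neyman–Pearson type device used in the dual representation of expected shortfall (Föllmer and Schied 2002; see Herdegen and Munari 2023 for its history). The identity that it yields is a form of the conjugacy between integrated distribution and quantile functions (Rockafellar and Uryasev 2000, Ogryczak and Ruszczyński 2002, Gushchin and Borzykh 2017). Our contribution is to apply these devices to the RPP. No result from these papers, or from GR, is used in our proofs.

Section 2 states the model. Section 3 proves the bound, section 4 compares it with the convex programming relaxation, and section 5 concludes.

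## 2. Model Formulation

We follow the notation of GR.

**Indices:**

- $i\in I$, $j\in J$, $k\in K$: suppliers, demand zones, and products. The three sets are finite and nonempty.

**Parameters:**

- $f_i$, $d_{ik}$, $e_{ij}$: fixed costs of using a supplier, making a product there, and opening a shipping lane.
- $c_{ijk}$, $\alpha_{ijk}$: cost and capacity usage per unit shipped.
- $L_i$, $U_i$: minimum and maximum throughput of a selected supplier.
- $h_{jk}$, $p_{jk}$: unit overstock and understock costs.
- $\xi_{jk}$: demand, with distribution function $\Phi_{jk}$, density $\phi_{jk}$, and mean $\mu_{jk}$.

**Decision variables:**

- $z_i$, $w_{ik}$, $v_{ij}$: indicators that the costs $f_i$, $d_{ik}$, $e_{ij}$ are incurred.
- $x_{ijk}$, $y_{jk}$: shipments and inventory levels.

The following conditions are implicit in GR, and we impose them throughout.

**Assumption 1.** *All costs $f,d,e,c,h,p$ are nonnegative, and $h_{jk}+p_{jk}>0$. Moreover, $\alpha_{ijk}>0$, $U_i>0$, and $0\le L_i\le U_i$. Each demand is nonnegative and has a density and a finite mean.*

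At most one of overstock and understock occurs, so the expected inventory cost is

$$S_{jk}(y)=\mathbb E\max\{h_{jk}(y-\xi_{jk}),\;p_{jk}(\xi_{jk}-y)\}. \tag{1}$$

The RPP is

$$Z_P=\min\ \sum_i f_iz_i+\sum_{i,k}d_{ik}w_{ik}+\sum_{i,j}e_{ij}v_{ij}+\sum_{i,j,k}c_{ijk}x_{ijk}+\sum_{j,k}S_{jk}(y_{jk})$$

subject to, for all values of the free indices,

$$\sum_i x_{ijk}=y_{jk}, \tag{2}$$

$$L_iz_i\le\sum_{j,k}\alpha_{ijk}x_{ijk}\le U_iz_i, \tag{3}$$

$$\sum_j\alpha_{ijk}x_{ijk}\le U_iw_{ik}, \tag{4}$$

$$\sum_k\alpha_{ijk}x_{ijk}\le U_iv_{ij}, \tag{5}$$

$$x_{ijk}\ge0,\quad y_{jk}\ge0, \tag{6}$$

$$z_i,\,w_{ik},\,v_{ij}\in\{0,1\}. \tag{7}$$

The *convex programming relaxation* replaces $\{0,1\}$ by $[0,1]$ in (7). Its value $Z_{CP}$ satisfies $Z_{CP}\le Z_P$.

## 3. Decomposition and Lower Bounds

Relaxing (2) with multipliers $\lambda\in\mathbb R^{J\times K}$ gives

$$L(\lambda)=\inf\Big\{\sum_i C_i+\sum_{j,k}\big[\lambda_{jk}y_{jk}+S_{jk}(y_{jk})\big]\ :\ \text{(3)–(7)}\Big\}, \tag{8}$$

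where

$$C_i=f_iz_i+\sum_k d_{ik}w_{ik}+\sum_j e_{ij}v_{ij}+\sum_{j,k}(c_{ijk}-\lambda_{jk})x_{ijk}.$$

The net cost of devoting all of supplier $i$'s capacity to the pair $(j,k)$ is

$$g_{ijk}=f_i+d_{ik}+e_{ij}+(c_{ijk}-\lambda_{jk})\frac{U_i}{\alpha_{ijk}}.$$

In this notation, the closed form of GR is

$$G(\lambda)=\sum_i\underbrace{\min\Big\{0,\ \min_{j,k}g_{ijk}\Big\}}_{A_i}+\sum_{j,k}\underbrace{\Big[p_{jk}\mu_{jk}-(p_{jk}+h_{jk})\int_0^{q_{jk}}\xi\,\phi_{jk}(\xi)\,d\xi\Big]}_{B_{jk}}, \tag{9}$$

where $q_{jk}\in[0,\infty]$, which GR denote by $y_{jk}(\lambda)$, solves

$$\Phi_{jk}(q_{jk})=\frac{p_{jk}-\lambda_{jk}}{p_{jk}+h_{jk}}\quad\text{truncated to }[0,1]. \tag{10}$$

A solution exists because $\Phi_{jk}$ is continuous, with $\Phi_{jk}(0)=0$ and $\Phi_{jk}(\infty)=1$. No probability lies between two solutions, so they give the same $B_{jk}$. We take $q_{jk}=0$ when $\lambda_{jk}>p_{jk}$. Inequalities between matrices are entrywise.

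**Proposition 1.** *Let Assumption 1 hold.*

*(a) For every $\lambda\in\mathbb R^{J\times K}$, we have $G(\lambda)\le Z_{CP}\le Z_P$.*

*(b) If $\lambda\ge-h$, then $L(\lambda)=G(\lambda)$, whether or not (7) is relaxed to $[0,1]$. If also every $q_{jk}$ is finite, the value is attained with $y=q$ and with each supplier either idle or fully devoted to one pair $(j,k)$.*

**Proof.** Suppose first that $\lambda\ge-h$. Take any point that satisfies (3)–(6) with $z,w,v$ in $[0,1]$.

*Suppliers.* Let $t_{ijk}=\alpha_{ijk}x_{ijk}/U_i\ge0$. By (3)–(5), we have $1\ge z_i\ge\sum_{j,k}t_{ijk}$, $\;w_{ik}\ge\sum_jt_{ijk}$, and $v_{ij}\ge\sum_kt_{ijk}$. Substituting into $C_i$, and using $A_i\le0$ in the last step,

$$C_i\ \ge\ \sum_{j,k}g_{ijk}t_{ijk}\ \ge\ A_i\sum_{j,k}t_{ijk}\ \ge\ A_i. \tag{11}$$

If $A_i=0$, equality holds when all of supplier $i$'s variables are zero. Otherwise $A_i=g_{ijk}$ for some $(j,k)$, and equality holds when $z_i=w_{ik}=v_{ij}=t_{ijk}=1$ and the supplier's other variables are zero. Both points satisfy (3)–(7).

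*Inventories.* Drop the subscripts $j,k$. Let $u=-h$ if $\xi\le q$, and $u=p$ otherwise. Then $\mathbb E[u\xi]=B$ by (9), and $\mathbb E[u]=p-(p+h)\Phi(q)=\min\{\lambda,p\}$ by (10). Since $u(\xi-y)$ is always one of the two terms in (1),

$$\lambda y+S(y)\ \ge\ \lambda y+\mathbb E[u(\xi-y)]\ =\ B+(\lambda-p)^+y\ \ge\ B. \tag{12}$$

Equality holds at $y=q$, where $u$ selects the larger term and $(\lambda-p)^+q=0$. If $q=\infty$, then $u=\lambda=-h$, and the slack in (12) is $(p+h)\mathbb E(\xi-y)^+$, which tends to zero as $y\to\infty$.

No constraint in (8) links these blocks of variables, so adding (11) and (12) proves (b). When (2) holds, the objective of (8) is that of the RPP. This proves (a) for $\lambda\ge-h$.

For general $\lambda$, raise every entry $\lambda_{jk}<-h_{jk}$ to $-h_{jk}$. The right side of (10) stays at $1$, and the affected $g_{ijk}$ are nonnegative both before and after. Hence $G(\lambda)$ is unchanged, and (a) follows. $\square$

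Note that the restriction in part (b) is necessary. If some $\lambda_{jk}<-h_{jk}$, then

$$\lambda_{jk}y+S_{jk}(y)\le(\lambda_{jk}+h_{jk})y+p_{jk}\mu_{jk}\to-\infty\quad\text{as }y\to\infty. \tag{13}$$

Thus $L(\lambda)=-\infty$, with or without integrality, while $G(\lambda)$ is finite. GR identify (8) with (9) for all $\lambda$. That identification fails in this range, but part (a) shows that their lower bound is valid there too.

## 4. Comparison with the Convex Programming Relaxation

A Lagrangian problem has the *integrality property* if dropping its integrality conditions does not change its value (Geoffrion 1974). By Proposition 1(b) and (13), problem (8) has this property for every $\lambda$. We now determine the best Lagrangian bound, $LB_{LR}=\sup_\lambda L(\lambda)$. This section is not needed for the proof above.

**Proposition 2.** *Under Assumption 1, $LB_{LR}=\max_\lambda G(\lambda)=Z_{CP}$.*

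**Proof.** By Proposition 1 and (13), $L(\lambda)\le G(\lambda)\le Z_{CP}$ for every $\lambda$. It suffices to find multipliers that give equality.

Eliminate $y$ from the convex programming relaxation using (2). The variables $(x,z,w,v)$ then range over a nonempty polytope, and the objective is continuously differentiable, with $S_{jk}'(y)=(p_{jk}+h_{jk})\Phi_{jk}(y)-p_{jk}$. Take an optimal solution, with inventory levels $y^*$, and set

$$\lambda_{jk}=-S_{jk}'(y^*_{jk})\in[-h_{jk},p_{jk}].$$

Then $q_{jk}=y_{jk}^*$ solves (10), so (12) holds with equality at $y^*_{jk}$.

The gradient of the objective at this solution is the coefficient vector of the linear function $\sum_iC_i$. By first-order optimality, the solution minimizes $\sum_iC_i$ over the polytope. That minimum is $\sum_iA_i$, by (11) and its equality cases. Therefore

$$Z_{CP}=\sum_iA_i+\sum_{j,k}B_{jk}=G(\lambda)=L(\lambda).\qquad\square$$

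Lemma 1 of GR asserts that the integrality property fails. Its proof aims to show that the convex programming relaxation, *including* constraint (2), can have a fractional optimum. That is a different statement, and it does not separate the two bounds.

Their own instance illustrates the distinction. It has one product, one zone, two suppliers, and uniform demand on $[0,1]$. The data are $h=p=\alpha_i=1$, $d_i=e_i=L_i=0$, $U_i=i/2$, and $c_i+f_i/U_i=i/3$. The fractional solution $x_1=y=1/3$, $z_1=2/3$ costs $1/9+5/18=7/18$. At $\lambda=1/3$, we have $A_1=A_2=0$ and $q=1/3$, so $G(\lambda)=1/2-1/9=7/18$. Both bounds therefore equal $7/18$.

GR also report that the Lagrangian bound was better by 2.34% on average in their experiments. On instances that satisfy Assumption 1, the exact values of the two relaxations cannot differ. We have not rerun those experiments and do not know the source of the reported difference.

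Finally, we recover the exactness condition and the worst-case guarantee of GR. Let $M=\sum_{j,k}p_{jk}\mu_{jk}$, and define

$$\lambda^1_{jk}=\min\Big\{p_{jk},\ \min_i\Big[c_{ijk}+\frac{\alpha_{ijk}}{U_i}(f_i+d_{ik}+e_{ij})\Big]\Big\}.$$

**Corollary 1.** *Let Assumption 1 hold. If $\lambda^1=p$, then $LB_{LR}=Z_P=M$. Whenever $Z_P>0$,*

$$\frac{LB_{LR}}{Z_P}\ \ge\ \frac{\max\{G(\lambda^1),\,G(p)\}}{M}.$$

**Proof.** Producing nothing is feasible and costs $M$. By Proposition 1,

$$\max\{G(\lambda^1),G(p)\}\le LB_{LR}\le Z_P\le M.$$

Since $LB_{LR}\ge L(0)\ge0$, the ratio bound follows. If $\lambda^1=p$, then at $\lambda=p$ every $g_{ijk}$ is nonnegative and every $q_{jk}$ can be taken to be zero. Hence $G(p)=M$, and the chain holds with equality. $\square$

## 5. Conclusions

Under Assumption 1, the closed-form lower bound for the RPP follows from inequalities (11) and (12), and it holds for all real multipliers. Since neither inequality uses integrality, the formula is best understood as a dual bound for the convex programming relaxation. It remains a valid and inexpensive benchmark for heuristics, but no choice of multipliers can raise it above $Z_{CP}$.

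A stronger bound must use more information than constraints (3)–(5) provide. One direction for future work is to limit each shipment by the demand that it can usefully serve, so that a setup cost is no longer spread over the supplier's entire capacity.
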